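# Exact minimax risk and sharp adaptation for a semi-Markov regression observed at a fixed irrational step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a periodic signal in a continuous time regression whose noise is the sum of a nonzero Brownian motion, a Lévy process and a semi-Markov process. The path is observed with a fixed Diophantine step. The jumps are independent with four moments, and the waiting times have an exponential moment and a density bounded below on an interval. For each such noise law we find the exact asymptotics of the minimax $L_2$ risk over Sobolev balls. The noise enters through the Fisher information rate of its increments, which depends on its memory. Pinsker's constant is replaced by a function on the space of planar lattices, evaluated along a geodesic determined by the step. Adaptation to the smoothness costs a logarithmic factor. We find the exact adaptive risk and attain it without knowing the smoothness or the noise law. The asymptotics hold along sample sizes at which the geodesic stays in a compact set. This covers all sample sizes for a badly approximable step. For almost every step it shows that the normalized risks have nondegenerate limit laws in logarithmic density.

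## 1. Introduction

We study the regression model

$$dy_t=S(t)\,dt+d\xi_t,\qquad t\ge0,\tag{1.1}$$

where $S$ is an unknown $1$-periodic function and $\xi$ is the noise with a semi-Markov component described in Section 2. The data are

$$(y_{m\Delta})_{0\le m\le n},\tag{1.2}$$

and the step $\Delta>0$ is **fixed** as $n\to\infty$. An estimator $\hat S$ is judged by its risk $\mathcal R_Q(\hat S,S)=\mathbf E_{Q,S}\|\hat S-S\|^2$, where $\|\cdot\|$ is the norm of $L_2[0,1]$ and $Q$ is the law of the noise.

Konev and Pergamenshchikov [14] developed efficient model selection from discrete data for Ornstein–Uhlenbeck noises. Barbu, Beltaief and Pergamenshchikov [2] introduced the semi-Markov noise in order to have a dependence that survives long observation. In [3] they treated discrete data with $\Delta=1/p$, where $p\ge T^{5/6}$ and $T$ is the duration of observation. Their efficiency bound is Pinsker's [23]. Its lower half comes from white noise, and the waiting times enter only through their mean. For Poisson jumps and a vanishing step, Mariucci [18] gives conditions under which the whole experiment is asymptotically equivalent to white noise.

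This leaves two questions. Must the observation frequency grow? Does the memory of the noise affect the best possible accuracy? They are linked, because with a small step most sampling intervals contain no renewal.

For a fixed step $\Delta=1/p$ consistency is impossible, since $\sin 2\pi pt$ leaves no trace in (1.2). For an irrational step every frequency is visible, and the problem resembles periodic boxcar deconvolution. In that Gaussian model, Johnstone and Raimondo [13] found the order of the minimax risk over ellipsoids for badly approximable widths, and bounds within logarithmic factors for almost all widths. Adaptive and multichannel rates were studied in [12, 22]. These works do not give exact asymptotics.

Our goal is the exact theory for (1.1)–(1.2). Under the conditions of Section 2, and for each fixed noise law, we prove the following.

1. The efficient noise level is $1/J$, where $J$ is the Fisher information rate of the noise increments. For symmetric jumps, any dependence between the increments makes $J$ strictly larger than for independent increments with the same marginal law.
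2. For smoothness $k$, the minimax risk is asymptotic to an explicit multiple of $(nJ)^{-k/(k+2)}\mathfrak R_k(\Lambda_n)$. Here $\Lambda_n$ is an explicit lattice and $\mathfrak R_k$ is a continuous function of it.
3. The adaptive risk has order $(\ln n/n)^{k/(k+2)}$, although the loss is global. Its exact factor is the value of a linear program on a lattice. One procedure attains it for all $k$, all radii and all noise laws.

Statements 2 and 3 hold along sample sizes for which the lattices remain in a compact set. As far as we know, they are new even for Gaussian noise.

Several earlier ideas are used. Fisher information replaces the variance in Pinsker's bound for independent observations [7], and governs parametric periodic signals in diffusions [11]. Our treatment of the hidden renewal process combines Nummelin's splitting [21] with a two-copy argument, in the spirit of disagreement percolation [4] and conditional ergodicity [10]. The estimator uses a one-step correction with an estimated score [15, 25], built from trigonometric functions as in [9]. The logarithmic price of adaptation, and its link with optimal recovery, are known for pointwise estimation [5, 16, 17, 26]. The passage from Diophantine approximation to flows on lattices is classical [6]; see [19] for its use in limit theorems.

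Section 2 lists the conditions and Section 3 constructs the procedure. Section 4 states the results. Section 5 gives the properties of the model on which they rest. The proofs are in Section 6, with three auxiliary lemmas in the Appendix.

## 2. Main conditions

The noise is

$$\xi_t=\varrho_1w_t+\varrho_2L_t+\varrho_3\sum_{i=1}^{N_t}Y_i,\qquad N_t=\#\{i\ge1:\tau_1+\dots+\tau_i\le t\}.$$

Here $w$ is a standard Brownian motion and $L$ is a compensated pure jump Lévy process with Lévy measure $\Pi$. The processes $w$, $L$, $(Y_i)$ and $(\tau_i)$ are independent. We write $e(x)=e^{2\pi ix}$, and $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$.

**H₁)** $\varrho_1\ne0$, $\int x^2\,d\Pi=1$ and $\int x^4\,d\Pi<\infty$. The $Y_i$ are i.i.d. with $\mathbf EY_1=0$, $\mathbf EY_1^2=1$ and $\mathbf EY_1^4<\infty$.

**H₂)** The $\tau_i$ are positive and i.i.d. They have an exponential moment, and a density $g$ that is bounded away from zero on some interval.

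**H₃)** $\inf_{j\ge1}j^2\langle j\Delta\rangle>0$.

Put $\check\tau=\mathbf E\tau_1$ and $\sigma_Q=\varrho_1^2+\varrho_2^2+\varrho_3^2/\check\tau$.

**Remark 2.1.** Condition H₂ is weaker than the renewal conditions of [3]. Unlike [3], we require a Brownian component and i.i.d. marks $Y_i$. Condition H₃ holds for almost every $\Delta$, for every algebraic irrational, and for every badly approximable $\Delta$, that is, when $\inf_j j\langle j\Delta\rangle>0$.

The increments of the data are $X_m=y_{m\Delta}-y_{(m-1)\Delta}=s_m+\eta_m$, where $\eta_m$ is the increment of $\xi$. If $S(t)=\sum_{j\in\mathbb Z}\theta_je(jt)$, then

$$s_m=\sum_j\vartheta_je(jm\Delta),\qquad \vartheta_j=d_j\theta_j,\qquad d_j=\frac{1-e(-j\Delta)}{2\pi ij},\quad d_0=\Delta.\tag{2.1}$$

Let $W_m$ be the Brownian part of $\eta_m$. Its variance is $\nu=\varrho_1^2\Delta$.

We use $\bar{\mathbf P}$ and $\bar{\mathbf E}$ for the version of the noise in which the renewal process is stationary. Let $f_b$ be the density of $(\eta_1,\dots,\eta_b)$ under $\bar{\mathbf P}$. The Fisher information for a common shift is

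$$I_b=\int(\partial_1f_b+\dots+\partial_bf_b)^2/f_b .$$

A *local function* is a function $\phi$ of finitely many variables, say $d$, with $\bar{\mathbf E}\phi(\eta^1)^4<\infty$. Here $\eta^m=(\eta_m,\dots,\eta_{m+d-1})$. For such a function set

$$A(\phi)=\nu^{-1}\bar{\mathbf E}\big[\phi(\eta^1)(W_1+\dots+W_d)\big],\qquad V(\phi)=\sum_{h\in\mathbb Z}\overline{\mathrm{Cov}}\big(\phi(\eta^0),\phi(\eta^h)\big).$$

If $\phi$ is smooth with bounded gradient, Gaussian integration by parts gives $A(\phi)=\bar{\mathbf E}\,\mathrm{div}\,\phi(\eta^1)$, where $\mathrm{div}\,\phi=\sum_l\partial_l\phi$.

## 3. Model selection

For $n\ge16$ put

$$\lambda=\ln n,\qquad D=\ln\ln n,\qquad M=\lfloor n^{1/5}\rfloor,\qquad \epsilon_n=e^{-\sqrt\lambda}.$$

A frequency $1\le j\le M$ is *resonant* if $\langle j\Delta\rangle\le\epsilon_n$. Sums over $m$ include all terms whose indices lie in $[1,n]$.

**Preliminary estimates.** For $|j|\le M$ let

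$$\tilde\vartheta_j=\frac1n\sum_mX_me(-jm\Delta),\qquad R_m=X_m-\sum_{|j|\le M}\tilde\vartheta_je(jm\Delta).$$

**Efficient estimates.** Enumerate as $\phi_1,\phi_2,\dots$ the functions $\cos(u\cdot x)$ and $\sin(u\cdot x)$, where $u$ is a rational vector of any finite dimension. Keep those whose index, dimension and $|u|$ are at most $\lambda$. Regard them as functions of $d=\lfloor\lambda\rfloor$ variables, and put $R^m=(R_m,\dots,R_{m+d-1})$. With $\bar\phi_i=n^{-1}\sum_m\phi_i(R^m)$, define

$$\hat A_i=\frac1n\sum_m\mathrm{div}\,\phi_i(R^m),\qquad \hat\Sigma_{ii'}=\sum_{|h|\le\lambda^2}\Big(\frac1n\sum_m\phi_i(R^m)\phi_{i'}(R^{m+h})-\bar\phi_i\bar\phi_{i'}\Big).$$

Let $\hat{\mathbf a}=(\hat\Sigma+\lambda^{-1}\mathrm{Id})^{-1}\hat A$ and $\hat J=\hat A^\top\hat{\mathbf a}$. For resonant $j$ set

$$\hat\vartheta_j=\tilde\vartheta_j+\frac1{n\hat J}\sum_m\sum_i\hat{\mathbf a}_i\,\phi_i(R^m)\,e(-jm\Delta).\tag{3.1}$$

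For the other $j\le M$ set $\hat\vartheta_j=\tilde\vartheta_j$. If $\hat J$ is undefined or not positive, put $\hat J=0$ and $\hat\vartheta_j=\tilde\vartheta_j$ for all $j$.

**Selection.** For each power of two $q\in[D^4/\epsilon_n,\,M/D]$ define the group of resonant frequencies

$$G_q=\{j:\ q/D\le j\le qD,\quad 1/D\le q\langle j\Delta\rangle\le D^4\}.$$

Discard the groups with more than $D^6$ elements. A remaining group is *selected* if

$$2n\hat J\sum_{j\in G_q}|\hat\vartheta_j|^2>8\ln q .$$

A frequency $1\le j\le M$ is *selected singly* if $n|\hat\vartheta_j|^2>\sqrt D\,\lambda$. Let $\hat{\mathcal S}$ be the union of the selected groups and the singly selected frequencies. The procedure $\hat S_*$ is the projection onto the ball $\{\|f\|\le\lambda\}$ of the function

$$\frac{\tilde\vartheta_0}{\Delta}+2\,\mathrm{Re}\sum_{j\in\hat{\mathcal S}}\frac{\hat\vartheta_j}{d_j}\,e(jt).\tag{3.2}$$

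It depends only on the data and on $\Delta$.

## 4. Main results

### 4.1. Fisher information

**Theorem 4.1.** *Assume H₁ and H₂. For every $\Delta>0$ the limit $J=\lim_bI_b/b$ exists, and*

$$J=\sup_{\phi\ \mathrm{local}}\big(2A(\phi)-V(\phi)\big),\qquad \frac1{\Delta\sigma_Q}\le J\le\frac1{\Delta\varrho_1^2}.\tag{4.1}$$

*The lower bound is strict unless $\eta_1$ is Gaussian under $\bar{\mathbf P}$. If $L$ and $Y_1$ are symmetric, then $J\ge I_1$, with equality if and only if the $\eta_m$ are independent under $\bar{\mathbf P}$.*

The quantity $\Delta\sigma_Q$ is the variance of an increment. It is the noise level of linear statistics, on which the procedures of [2, 3] are built.

### 4.2. Exact minimax risk

For an integer $k\ge1$ and $r>0$, let

$$W^k_r=\Big\{f\in C^k_{per}[0,1]:\ \sum_{i=0}^k\|f^{(i)}\|^2\le r\Big\}.$$

Let $\mathcal X$ be the space of lattices of covolume one in $\mathbb R^2$, with its invariant probability measure $\mathfrak m$. The step $\Delta$ determines the curve

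$$\Lambda(q)=\{(j/q,\ q(j\Delta-a)):\ j,a\in\mathbb Z\}\in\mathcal X,\qquad q\ge1,$$

which is an orbit of the geodesic flow.

For $\Lambda\in\mathcal X$, let $\Lambda^+$ be the set of its points $p=(x,\omega)$ with $x>0$. Consider the Gaussian model

$$Z_p=\frac{|\omega|}x\,v_p+\gamma_p,\quad p\in\Lambda^+,\qquad\sum_px^{2k}|v_p|^2\le1.\tag{4.2}$$

Here $v_p\in\mathbb C$, and the real and imaginary parts of the $\gamma_p$ are independent $\mathcal N(0,1)$. Let $\mathfrak R_k(\Lambda)$ be the minimax risk in (4.2) for the loss $\sum_p|\hat v_p-v_p|^2$. Also put

$$\mathfrak A_k(\Lambda)=\sup\Big\{\sum_{p\in\Lambda^+}c_p:\ c_p\ge0,\ \ \sum_px^{2k}c_p\le1,\ \ \sum_p\frac{\omega^2}{x^2}\,c_p\le1\Big\}.\tag{4.3}$$

Both functions are positive, finite and continuous on $\mathcal X$ (Lemma A.1).

For $\kappa>0$ define

$$q_n(\kappa)=\Big(\frac{r\,nJ}{(2\pi)^{2k}\kappa}\Big)^{\frac1{2k+4}},\qquad \varphi_n(\kappa)=\Big(\frac r{(2\pi)^{2k}}\Big)^{\frac2{k+2}}\Big(\frac\kappa{nJ}\Big)^{\frac k{k+2}} .$$

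A sequence of sample sizes $n\to\infty$ is *admissible for $\kappa_n$* if the lattices $\Lambda(q_n(\kappa_n))$ stay in a compact subset of $\mathcal X$. By Mahler's criterion, this means that their nonzero vectors stay away from the origin.

**Theorem 4.2.** *Assume H₁–H₃. Along every sequence admissible for $\kappa_n=1$,*

$$\inf_{\hat S}\sup_{S\in W^k_r}\mathcal R_Q(\hat S,S)\sim\varphi_n(1)\,\mathfrak R_k\big(\Lambda(q_n(1))\big).$$

*The infimum is over all estimators based on (1.2), including those that use $Q$.*

### 4.3. Adaptive efficiency

An estimator that performs well on a smoother class has small risk at $S=0$. This alone has a price.

**Theorem 4.3.** *Assume H₁–H₃. Let $k/(k+2)<\mu\le1$ and $\kappa_n=2\big(\mu-\frac k{k+2}\big)\ln n$. If $\mathcal R_Q(\hat S_n,0)\le n^{-\mu+o(1)}$, then along every sequence admissible for $\kappa_n$,*

$$\sup_{S\in W^k_r}\mathcal R_Q(\hat S_n,S)\ge(1+o(1))\,\varphi_n(\kappa_n)\,\mathfrak A_k\big(\Lambda(q_n(\kappa_n))\big).$$

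An estimator whose maximal risk is $n^{-k/(k+2)+o(1)}$ for every $k$ satisfies this hypothesis with $\mu=1$. The corresponding value of $\kappa_n$ is

$$\kappa_n^*=\frac{4\ln n}{k+2}.$$

**Theorem 4.4.** *Assume H₁–H₃. Then $\mathcal R_Q(\hat S_*,0)\le n^{-1+o(1)}$. For every $k\ge1$ and $r>0$, along every sequence admissible for $\kappa^*_n$,*

$$\sup_{S\in W^k_r}\mathcal R_Q(\hat S_*,S)\sim\varphi_n(\kappa_n^*)\,\mathfrak A_k\big(\Lambda(q_n(\kappa^*_n))\big).$$

Let $\rho_n$ be the minimax risk divided by $\varphi_n(1)$. Let $\rho_n^*$ be the maximal risk of $\hat S_*$ divided by $\varphi_n(\kappa_n^*)$.

**Corollary 4.5.** *Assume H₁ and H₂.*

*(i) If $\Delta$ is badly approximable, Theorems 4.2–4.4 hold along the full sequence $n\to\infty$. In that case no estimator attains the minimax rate for two different values of $k$.*

*(ii) For almost every $\Delta$, for all $Q,k,r$ and every bounded continuous $F$,*

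$$\frac1{\ln n}\sum_{16\le m\le n}\frac{F(\rho_m)}m\to\int F(\mathfrak R_k)\,d\mathfrak m,\qquad \frac1{\ln n}\sum_{16\le m\le n}\frac{F(\rho^*_m)}m\to\int F(\mathfrak A_k)\,d\mathfrak m .$$

*Both limit laws are nondegenerate, and every positive number is a limit point of $(\rho_n)$ and of $(\rho_n^*)$.*

*(iii) For every $\Delta$ satisfying H₃, the sequence $(\rho_n^*)$ has no limit.*

**Remark 4.6.** The risk is carried by finitely many frequencies $j\asymp q_n$ with $\langle j\Delta\rangle=O(1/q_n)$, up to an arbitrarily small remainder. This explains both the absence of a Pinsker constant and the logarithmic price of adaptation.

**Remark 4.7.** The results concern each fixed $Q$. We do not claim uniformity over the robust families of [3]. Heavy-tailed waiting times and non-admissible sequences are not treated.

## 5. Properties of the regression model (1.1)

Constants $C,c$ never depend on $n$ or on $S\in W^k_r$. The symbol $\mathrm{pl}$ denotes a quantity bounded by $C\lambda^C$. Note that $\epsilon_n\,\mathrm{pl}\to0$. An event is *negligible* if its probability is $O(n^{-a})$ for every $a$.

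By H₂, we can choose $x_0>0$, $0<\delta_0<\Delta$ and $c_1>0$ with $g\ge c_1$ on $[x_0,x_0+2\delta_0]$. Let $\mathsf a_m$ be the time from the last renewal to $m\Delta$; in the original model, time $0$ counts as a renewal. Let $\mathsf r_m$ be the time from $m\Delta$ to the next renewal. Take independent uniform variables $\mathsf u_m$ on $[0,1]$, and set

$$\alpha_m=\begin{cases}*&\text{if }\ \mathsf a_m\in[x_0,x_0+\delta_0],\ \ \mathsf r_m\le\delta_0,\ \ \mathsf u_m\,g(\mathsf a_m+\mathsf r_m)\le c_1,\\ \mathsf a_m&\text{otherwise.}\end{cases}$$

Since $\delta_0<\Delta$, the states $\alpha_l$ with $l<m$ are determined by the variables $\mathsf u_l$ and the renewals up to $m\Delta$. Given this past, $\mathsf r_m$ has a density proportional to $g(\mathsf a_m+\cdot)$. Given also $\alpha_m=*$, it is uniform on $[0,\delta_0]$. This yields the following property.

**(P1)** Given $\alpha_m$, the sequence $(\alpha_l,W_l,\eta_l)_{l>m}$ is independent of $(\alpha_l,W_l,\eta_l)_{l\le m}$, with a time-homogeneous law. The sequence $(W_l)$ is independent of $(\alpha_l,\eta_l-W_l)$. Moreover, $\bar{\mathbf P}(\alpha_0=*)=c_1\delta_0^2/\check\tau>0$.

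When the waiting times have a density and an exponential moment, the ordinary and stationary renewal processes can be coupled so that their epochs agree after a time with an exponential moment [1, Section VII.2]. We apply this at time zero, and at the first renewal after any given time. This gives a second property.

**(P2)** Under $\bar{\mathbf P}$, the sequence $(\alpha_m,W_m,\eta_m)$ is $\beta$-mixing with $\beta(h)\le Ce^{-ch}$. The original sequence can be coupled with it so that they agree from index $h$ on with probability at least $1-Ce^{-ch}$.

We use two standard consequences of mixing [24].

- *Davydov's inequality.* Variables $U,U'$ that depend on index sets at distance $h$ satisfy $|\mathrm{Cov}(U,U')|\le C\beta(h)^{1/2}\|U\|_4\|U'\|_4$.
- *Berbee's lemma.* Any $K$ variables that depend on index intervals separated by gaps $h$ coincide with independent copies outside an event of probability $K\beta(h)$.

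Put $\mathsf W_b=(W_1+\dots+W_b)/\nu$ and

$$\Gamma_b=\bar{\mathbf E}(\mathsf W_b\mid\eta_1,\dots,\eta_b),\qquad \Gamma_b^+=\bar{\mathbf E}(\mathsf W_b\mid\eta_1,\dots,\eta_b,\alpha_0,\alpha_b).$$

Gaussian integration by parts shows that $\Gamma_b=-\sum_l\partial_l\ln f_b$, so $I_b=\bar{\mathbf E}\Gamma_b^2$. Let $I_b^+=\bar{\mathbf E}(\Gamma_b^+)^2$. The first proposition says that revealing the hidden state at both ends of a block adds almost no information.

**Proposition 5.1.** *Under H₁ and H₂, $I_b/b$ and $I_b^+/b$ converge to the same limit $J$.*

For the lower bounds, fix $b$ and put $J^+=I_b^+/b$. We enlarge the experiment by observing $X_m$ for $m\le b\lceil n/b\rceil$ and $\alpha_{ib}$ for $0\le i\le\lceil n/b\rceil$. Let $\mathcal L_n(S)$ be its likelihood ratio with respect to the zero signal.

**Proposition 5.2.** *Assume H₁–H₃. Let $S=S_n$ be a real trigonometric polynomial with mean zero and a bounded number of positive frequencies. Suppose they are all resonant and $|\vartheta_j|\le C\sqrt{\lambda/n}$. Put $\mathcal E_n=2n\sum_{j\ge1}|\vartheta_j|^2$. Under the zero signal,*

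$$\ln\mathcal L_n(S)=\mathcal M_n(S)-\tfrac12J^+\mathcal E_n+o_P(1),$$

*where $\mathcal M_n$ is linear in $S$. If $\mathcal E_n\to\mathcal E<\infty$, then $\mathcal M_n(S)\Rightarrow\mathcal N(0,J^+\mathcal E)$. Under the signal $S$,*

$$\ln\mathcal L_n(S)=\tfrac12J^+\mathcal E_n+O_P(\sqrt\lambda).$$

For a set $G$ of resonant frequencies, put $\gamma_G=\sqrt{2nJ}\,(\hat\vartheta_j-\vartheta_j)_{j\in G}$.

**Proposition 5.3.** *Assume H₁–H₃. For each $S\in W^1_r$ there is an event $\Omega_n$ with $\mathbf P(\Omega_n^c)\le C\lambda^2/n$ such that the following hold, uniformly in $S$ and in $G$ with $\#G\le D^6$.*

*(a) On $\Omega_n$, $\hat J=J+o(1)$ and $\max_{1\le j\le M}|\hat\vartheta_j-\vartheta_j|^2\le C\lambda/n$.*

*(b) $\mathbf E|\gamma_G|^2\mathbf 1_{\Omega_n}\le C\,\#G$, and $\mathbf P(|\gamma_G|^2>u,\ \Omega_n)\le n^{o(1)}e^{-u/2}$ for $u\le8\lambda$.*

*(c) If $\#G$ is fixed, the real and imaginary parts of $\gamma_G$ converge in law to independent $\mathcal N(0,1)$ variables.*

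## 6. Proofs

### 6.1. Proof of Proposition 5.1

We work under $\bar{\mathbf P}$. In a block of length $b+b'$, revealing $\alpha_b$ can only increase the second moment of the conditional expectation of $\mathsf W_{b+b'}$. By (P1), this expectation then splits into two terms that are independent and centered given the three states. So $I^+_{b+b'}\le I_b^++I_{b'}^+$, and $I_b^+/b$ converges. It remains to show that $I_b^+-I_b=o(b)$.

Given $\eta=(\eta_1,\dots,\eta_b)$, let $(\alpha_m,W_m)$ and $(\alpha'_m,W'_m)$ be conditionally independent copies of the hidden variables. Call $m$ a *meeting* if $\alpha_m=\alpha_m'=*$.

*Step 1. There are numbers $\pi_l\to0$ such that, for all $b$, any $l$ consecutive indices in $[1,b-1]$ contain a meeting with probability at least $1-\pi_l$.*

Consider

$$\mathsf p=\bar{\mathbf P}(\alpha_0=*\mid\alpha_{-h},\alpha_h,\eta_{-h+1},\dots,\eta_h).$$

Given the states, the increments have a strictly positive density, because $\varrho_1\ne0$. By Bayes' formula, $\mathsf p>0$ almost surely on the event $\{\bar{\mathbf P}(\alpha_0=*\mid\alpha_{-h},\alpha_h)>0\}$. By (P2), the last conditional probability tends in $L_1$ to $\bar{\mathbf P}(\alpha_0=*)>0$ as $h\to\infty$. We can therefore fix $h$ and $c_2>0$ with $\bar{\mathbf P}(\mathsf p\ge c_2)\ge3/4$.

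Place $K=\lfloor(l-1)/(2h)\rfloor$ adjacent windows of length $2h$ among the $l$ indices. Let $\mathsf p_i$ and $\mathsf p_i'$ be the corresponding probabilities for the two copies. Each copy, together with $\eta$, has the stationary law. By the law of large numbers, with probability tending to one, each copy has $\mathsf p_i\ge c_2$ in at least $2K/3$ windows. Then both do in at least $K/3$ windows.

Now condition on $\eta$ and on the states of both copies at all window ends. By (P1), the events that a copy is at $*$ in the center of a window are independent, with probabilities $\mathsf p_i$ and $\mathsf p_i'$. Hence the probability of no meeting is at most $(1-c_2^2)^{K/3}+o(1)$, uniformly in $b$.

*Step 2.* Let $b>2l$. Let $u$ be the first meeting in $[1,l]$ and $v$ the last meeting in $[b-l,b-1]$. Let $E$ be the event that both exist, so that $\bar{\mathbf P}(E^c)\le2\pi_l$. Put

$$\mathcal H=\sigma(\eta,\alpha_0,\alpha_b,\alpha_0',\alpha_b'),\qquad H=\mathsf W_b-\mathsf W_b'.$$

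Then $\bar{\mathbf E}(H\mid\mathcal H)=\Gamma_b^+-\Gamma_b^{+\prime}$. Given $\eta$, these two terms are i.i.d. with mean $\Gamma_b$. Therefore

$$2(I_b^+-I_b)=\big\|\bar{\mathbf E}(H\mid\mathcal H)\big\|_2^2 .$$

The event $\{u=u_0,v=v_0\}$ is determined by the states outside $(u_0,v_0)$. Condition on these states, for both copies, and on $\eta$. On that event, (P1) shows that $(W_m)_{u_0<m\le v_0}$ and $(W'_m)_{u_0<m\le v_0}$ have the same conditional law. So the indices $u<m\le v$ contribute nothing to $\bar{\mathbf E}(H\mathbf 1_E\mid\mathcal H)$. The other indices lie within distance $l$ of the ends, and $\|H\|_4\le C\sqrt b$. Thus

$$\sqrt{2(I_b^+-I_b)}\le Cl+C\sqrt b\,\pi_l^{1/4}.$$

Divide by $\sqrt b$, let $b\to\infty$, and then let $l\to\infty$. ∎

### 6.2. Proof of Theorem 4.1

The limit exists by Proposition 5.1, and $I_b\le\bar{\mathbf E}\mathsf W_b^2=b/\nu$.

For a local function $\phi$ we have $\bar{\mathbf E}\big[\Gamma_{b+d-1}\sum_{m=1}^b\phi(\eta^m)\big]=bA(\phi)$. The Cauchy–Schwarz inequality gives, as $b\to\infty$,

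$$A(\phi)^2\le J\,V(\phi).\tag{6.1}$$

Hence $2A-V\le J$.

Conversely, $\Gamma_b$ is a local function with $A(\Gamma_b)=I_b$ and $\|\Gamma_b\|_4\le C\sqrt b$. Split the sum $\sum_m\Gamma_b(\eta^m)$ into residue classes modulo $b+h$. Davydov's inequality within each class, and Minkowski's inequality across classes, give

$$V(\Gamma_b)\le(b+h)(I_b+Cbe^{-ch}).$$

For $\phi=\Gamma_b/(b+h)$ we obtain $2A(\phi)-V(\phi)\ge(I_b-Cbe^{-ch})/(b+h)$. Letting $b\to\infty$ and then $h\to\infty$ proves the variational formula.

Given the renewal epochs, the $\eta_m$ are independent. Let $\phi^*$ be a local function of one variable such that $\phi^*(\eta_m)$ is centered given the epochs. Suppose that it attains the supremum in (4.1). The first-order condition is

$$A(\phi)=\sum_h\overline{\mathrm{Cov}}\big(\phi(\eta^1),\phi^*(\eta_h)\big)\quad\text{for all local }\phi.$$

The terms with $h\notin[1,d]$ vanish, so

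$$\Gamma_d=\phi^*(\eta_1)+\dots+\phi^*(\eta_d)\quad\text{for all }d.\tag{6.2}$$

The function $\phi^*(x)=x/(\Delta\sigma_Q)$ is conditionally centered and has $2A-V=1/(\Delta\sigma_Q)$. If it attains the supremum, (6.2) with $d=1$ shows that $f_1$ is Gaussian.

In the symmetric case $\phi^*=\Gamma_1$ is odd, hence conditionally centered, and $2A-V=I_1$. Suppose $J=I_1$. By (6.2), the function $\ln f_d(x)-\sum_l\ln f_1(x_l)$ has zero derivative in the direction $(1,\dots,1)$. It is even in each coordinate, so the same holds in every direction $(\pm1,\dots,\pm1)$. It is therefore constant, and the increments are independent. Conversely, independence gives $I_b=bI_1$. ∎

### 6.3. Proof of Proposition 5.2

Put $a_n=\sqrt{\lambda/n}$. Then $|s_m|\le Ca_n$ and $|s_{m+1}-s_m|\le C\epsilon_na_n$. By (A.3),

$$b\sum_is_{ib}^2=\mathcal E_n+o(1).$$

Let $\mathcal G_i$ be generated by the increments in the $i$th block and by its two boundary states. Given all the boundary states, the blocks are independent. By the Gaussian shift formula, $\mathcal L_n=\prod_i\ell_i$, where

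$$\ell_i=\mathbf E\Big(\exp\Big\{\nu^{-1}\sum_{m\in\text{block }i}\big(s_mW_m-s_m^2/2\big)\Big\}\,\Big|\,\mathcal G_i\Big).$$

Let $\Gamma^+_{b,i}$ be the analogue of $\Gamma_b^+$ for this block. Its moments are bounded, being those of a conditional expectation of a Gaussian variable. Expanding the exponential gives

$$\ell_i-1=s_{ib}\Gamma_{b,i}^++\zeta_i,\qquad\|\zeta_i\|_4\le C\epsilon_na_n .$$

Given the boundary states, the pairs $(\Gamma^+_{b,i},\zeta_i)$ are independent and centered. It follows that

$$\sum_i\zeta_i=o_P(1),\qquad\sum_i|\ell_i-1|^3=o_P(1),\qquad\sum_i(\ell_i-1)^2=\sum_is_{ib}^2(\Gamma^+_{b,i})^2+o_P(1).$$

By (P2) and Davydov's inequality, the last sum equals $I_b^+\sum_is_{ib}^2+o_P(1)=J^+\mathcal E_n+o_P(1)$. Expanding the logarithm proves the first claim, with $\mathcal M_n=\sum_is_{ib}\Gamma_{b,i}^+$.

This is a martingale. Its largest increment tends to zero in $L_2$, and we have just found its sum of squared increments. The martingale central limit theorem [20] gives the second claim.

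Finally, $\mathcal M_n=O_P(\sqrt\lambda)$. Since the signal acts by a shift, $\ln\mathcal L_n(S)$ under $S$ has the law of $-\ln\mathcal L_n(-S)$ under the zero signal. ∎

### 6.4. Proof of Proposition 5.3

*Step 1: the estimated score.* We work on the event of Lemma A.3, and remove negligible events as needed. Write $R_m=\eta_m+\delta_m$, where

$$\delta_m=\sum_{|j|\le M}(\vartheta_j-\tilde\vartheta_j)e(jm\Delta)+\sum_{|j|>M}\vartheta_je(jm\Delta).\tag{6.3}$$

By (A.4) and (A.6), $\max_m|\delta_m|\le n^{-3/10}\,\mathrm{pl}$.

For the functions kept in Section 3, let $A_i=A(\phi_i)$, and let $\Sigma$ be the positive semidefinite matrix of the quadratic form $V$. These functions and their first two derivatives are bounded by $\mathrm{pl}$. By Lemma A.2 and (P2), the entries of $\hat A-A$ and $\hat\Sigma-\Sigma$ are $O(n^{-1/4})$. Put

$$\mathbf a=(\Sigma+\lambda^{-1}\mathrm{Id})^{-1}A,\qquad J_n=A^\top\mathbf a,\qquad\psi_n=J_n^{-1}\sum_i\mathbf a_i\phi_i .$$

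Then $\hat{\mathbf a}-\mathbf a$ and $\hat J-J_n$ are $O(n^{-1/5})$. Also

$$J_n=\max_{\mathbf c}\big(2\mathbf c^\top A-\mathbf c^\top\Sigma\mathbf c-|\mathbf c|^2/\lambda\big).$$

In each fixed dimension, trigonometric polynomials with rational frequencies are dense in $L_4(\bar{\mathbf P})$, by the uniqueness theorem for Fourier transforms. The functionals $A$ and $V$ are continuous in that norm. So (4.1) gives $J_n\to J$.

We have $|\psi_n|\le\mathrm{pl}$, $A(\psi_n)=1$ and $V(\psi_n)\le1/J_n$. With (6.1), this yields

$$V(\psi_n)\to1/J.\tag{6.4}$$

*Step 2: linearization.* Let $j$ be resonant, and set

$$U_j(\phi)=\frac1n\sum_m\big(\phi(\eta^m)-\bar{\mathbf E}\phi\big)e(-jm\Delta).$$

Numbering the variables from zero, Taylor's formula gives

$$\phi_i(R^m)=\phi_i(\eta^m)+\sum_{l=0}^{d-1}\partial_l\phi_i(\eta^m)\,\delta_{m+l}+O(n^{-3/5}\mathrm{pl}).$$

Multiply by $n^{-1}e(-jm\Delta)$ and sum over $m$. By (A.3), the first term gives $U_j(\phi_i)+O(n^{-3/5})$.

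In the second term, replace $\partial_l\phi_i(\eta^m)$ by its stationary mean. To bound the error, apply Lemma A.2 separately to each exponential in the first sum of (6.3), and to the second sum, which is deterministic. The error is at most

$$\big(M\sqrt{\lambda/n}+M^{-3/2}\big)n^{-1/2}\,\mathrm{pl}\le n^{-4/5}\,\mathrm{pl}.$$

Next, $\sum_{|j'|\le M}|\tilde\vartheta_{j'}|\le C$, so (A.3) and (A.5) give

$$\frac1n\sum_m\delta_{m+l}\,e(-jm\Delta)=e(jl\Delta)(\vartheta_j-\tilde\vartheta_j)+O(n^{-3/5}).$$

Resonance gives $e(jl\Delta)=1+O(\lambda\epsilon_n)$. Hence

$$\frac1n\sum_m\phi_i(R^m)e(-jm\Delta)=U_j(\phi_i)+A_i(\vartheta_j-\tilde\vartheta_j)+O(n^{-1/2}\epsilon_n\,\mathrm{pl}).$$

By Lemma A.2, this quantity is $O(n^{-1/2}\mathrm{pl})$. We may therefore replace $\hat{\mathbf a}/\hat J$ by $\mathbf a/J_n$ in (3.1), and we obtain

$$\hat\vartheta_j-\vartheta_j=U_j(\psi_n)+O(n^{-1/2}\epsilon_n\,\mathrm{pl}).\tag{6.5}$$

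Only polynomially many negligible events have been removed.

*Step 3: Gaussian behavior.* For a unit vector $(z_j)\in\mathbb C^G$, put $c_m=\sqrt2\,\mathrm{Re}\sum_{j\in G}\bar z_je(-jm\Delta)$ and

$$T=\sqrt{2nJ}\;\mathrm{Re}\sum_{j\in G}\bar z_jU_j(\psi_n)=\sqrt{J/n}\,\sum_mc_m\big(\psi_n(\eta^m)-\bar{\mathbf E}\psi_n\big).$$

We have $|c_m|\le\mathrm{pl}$ and $|c_{m+1}-c_m|\le\epsilon_n\,\mathrm{pl}$. By (A.3), $n^{-1}\sum_mc_m^2=1+o(1)$.

Divide the indices into alternating small blocks of length $\lceil3\lambda^2\rceil$ and large blocks of length $\lfloor n^{1/4}\rfloor$. Begin with a small block, and count any remainder as small. By Lemma A.2, the small blocks contribute $O(n^{-1/8}\mathrm{pl})$ to $T$ outside a negligible event.

By (P2) and Berbee's lemma, outside another negligible event, the contributions of the large blocks coincide with independent centered variables. Each is bounded by $n^{-1/4}\,\mathrm{pl}$. Covariances at lags beyond $2\lambda^2$ are smaller than any power of $n$. So the contribution of a large block $B$ has variance

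$$\frac Jn\Big(V(\psi_n)\sum_{m\in B}c_m^2+O\big((1+\epsilon_n\#B)\,\mathrm{pl}\big)\Big).$$

By (6.4), the total variance is $1+o(1)$. Lyapunov's theorem gives $T\Rightarrow\mathcal N(0,1)$, which proves (c) in view of (6.5). Since $|T|\le\sqrt n\,\mathrm{pl}$, we also get $\mathbf ET^2\le C$, and hence the first bound in (b).

Bernstein's inequality gives $\mathbf P(T>x)\le n^{o(1)}e^{-x^2/2}$ for $0\le x\le\sqrt{8\lambda}$. The unit sphere of $\mathbb C^G$ has a $1/D$-net with at most $(3D)^{2D^6}=n^{o(1)}$ points. A union bound over this net proves the second bound in (b).

Finally, apply that bound with $u=8\lambda$ to every resonant singleton, and remove these events from $\Omega_n$. Together with (A.6), this proves (a). ∎

### 6.5. Rescaling

Write $q=q_n(\kappa)$ and $\varphi=\varphi_n(\kappa)$. Then

$$\varphi=r(2\pi q)^{-2k}=\frac{\kappa q^4}{nJ}.\tag{6.6}$$

To a frequency $j\ge1$ attach the point $(x_j,\omega_j)\in\Lambda(q)$ with $x_j=j/q$ and $|\omega_j|=q\langle j\Delta\rangle$. Every point of $\Lambda(q)^+$ with $|\omega|<q/2$ arises in this way. Put

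$$\chi_j=q^2|d_j|,\qquad v_j=\sqrt{2/\varphi}\;\vartheta_j/|d_j|,$$

and define $\hat v_j$ from any estimator in the same way. Since $|d_j|=\sin(\pi\langle j\Delta\rangle)/(\pi j)$,

$$\frac2\pi\,\frac{|\omega_j|}{x_j}\le\chi_j\le\frac{|\omega_j|}{x_j},$$

and $\chi_j\sim|\omega_j|/x_j$ uniformly over resonant $j$. Moreover,

$$\sqrt{2nJ}\,\vartheta_j=\sqrt\kappa\,\chi_jv_j,\qquad\|\hat S-S\|^2=|\hat\theta_0-\theta_0|^2+\varphi\sum_{j\ge1}|\hat v_j-v_j|^2.\tag{6.7}$$

If $S\in W^k_r$, then $\sum_jx_j^{2k}|v_j|^2\le1$. Conversely, suppose that $\theta_0=0$, that $v$ is finitely supported on frequencies with $x_j\ge c>0$, and that this sum is at most $1-\varepsilon$. Then $S\in W^k_r$ for large $n$.

By compactness and Lemma A.1, it suffices to prove Theorems 4.2 and 4.3 along subsequences on which $\Lambda(q_n)$ converges to some $\Lambda\in\mathcal X$. We write

$$B_K=\{(x,\omega):\ 1/K<x<K,\ |\omega|<K^4\}.$$

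### 6.6. Proof of Theorem 4.2

Take $\kappa=1$. Choose a large $K$ such that the boundary of $B_K$ avoids $\Lambda$, and put $\mathcal F=\Lambda\cap B_K$. For large $n$, the points of $\Lambda(q_n)\cap B_K$ correspond one-to-one to those of $\mathcal F$ and converge to them. Their frequencies are resonant, because $q_n\asymp n^{1/(2k+4)}\le n^{1/6}$. Let $\mathfrak R(\mathcal F)$ be the minimax risk in (4.2) restricted to $\mathcal F$.

*Lower bound.* Use the signals with coordinates $(1-\varepsilon)v$, where $v$ ranges over the ellipsoid of $\mathcal F$. They belong to $W^k_r$ for large $n$. By (6.7) and Proposition 5.2, the enlarged experiments converge to the Gaussian shift experiment

$$Z_p=(1-\varepsilon)\sqrt{J^+/J}\,\frac{|\omega|}x\,v_p+\gamma_p,\qquad p\in\mathcal F.$$

By the Hájek–Le Cam minimax theorem [15], the lower limit of the minimax risks is at least the minimax risk of the limit experiment. Here the parameter set is compact, estimators can be projected onto it, and the loss is continuous.

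Let $\varepsilon\to0$ and $b\to\infty$. Proposition 5.1 gives $J^+\to J$, and finite-dimensional minimax risks are continuous in the coefficients (Lemma A.1). So $\liminf\rho_n\ge\mathfrak R(\mathcal F)$.

*Upper bound.* The problem on $\mathcal F$ has a compact parameter set. It therefore has a minimax rule that is the posterior mean under a least favorable prior. This rule is bounded and continuous. Apply it to the statistics

$$\sqrt{2nJ}\,\hat\vartheta_j=\chi_jv_j+\sqrt{2nJ}\,(\hat\vartheta_j-\vartheta_j)$$

at the frequencies of $B_K$. Any sequence of signals has a subsequence along which these $v_j$ converge to a point of the ellipsoid of $\mathcal F$. By Proposition 5.3(c), the normalized risk on these coordinates is at most $\mathfrak R(\mathcal F)+o(1)$, uniformly in $S$.

Use $\tilde\vartheta_j/d_j$ for the other frequencies with $x_j<K$, and zero when $x_j\ge K$. By (A.1) and Lemma A.3, these coordinates add at most $C/K+K^{-2k}$. The coordinate $j=0$ costs $O(1/n)=o(\varphi)$.

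Letting $K\to\infty$ and using (A.2) completes both bounds. ∎

### 6.7. Proof of Theorem 4.3

Fix a small $\varepsilon>0$. Choose a finitely supported $(c_p)$ on $\Lambda^+$ for which both constraint sums in (4.3) are at most $1-\varepsilon$ and $\sum_pc_p\ge(1-2\varepsilon)\mathfrak A_k(\Lambda)$. Let $S_n$ have coordinates $v_j=\sqrt{c_p}$ at the corresponding frequencies. For large $n$,

$$S_n\in W^k_r,\qquad\|S_n\|^2=\varphi\sum_pc_p,\qquad J\mathcal E_n\le(1-\varepsilon+o(1))\kappa_n .$$

Choose $b$ so that $(1-\varepsilon)J^+/J<1-\varepsilon/2$. By Proposition 5.2, under $S_n$ we have $\mathcal L_n(S_n)\le e^{(1-\varepsilon/2)\kappa_n/2}$ with probability tending to one.

Let $E=\{\|\hat S_n-S_n\|\le(1-\varepsilon)\|S_n\|\}$. On $E$ we have $\|\hat S_n\|\ge\varepsilon\|S_n\|$. Markov's inequality gives

$$\mathbf P_{Q,0}(E)\le n^{-\mu+k/(k+2)+o(1)}=n^{o(1)}e^{-\kappa_n/2}.$$

Consequently,

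$$\mathbf P_{Q,S_n}(E)\le o(1)+e^{(1-\varepsilon/2)\kappa_n/2}\,\mathbf P_{Q,0}(E)\to0 .$$

The risk at $S_n$ is therefore at least $(1-o(1))(1-\varepsilon)^2\|S_n\|^2$. Let $\varepsilon\to0$. ∎

### 6.8. Proof of Theorem 4.4

Take $\kappa=\kappa_n^*$, and write $q_n=q_n(\kappa_n^*)$. The event $\Omega_n^c$ contributes $O(\lambda^4/n)$ to the risk, and the coordinate $j=0$ contributes $O(1/n)$. For large $n$ the projection does not increase the loss. So we study (3.2) on $\Omega_n$.

*Selected groups.* For $j\in G_q$ we have

$$cD^{-2}q^{-2}\le|d_j|\le D^5q^{-2}.$$

By Proposition 5.3(b), the expected loss on the frequencies of one group is at most $CD^{10}q^4/n$. The groups with $q\le D^3q_n$ thus contribute at most $CD^{22}q_n^4/n$. This is $o(\varphi)$ by (6.6).

If $q>D^3q_n$, the smoothness of $S$ gives

$$2nJ\sum_{j\in G_q}|\vartheta_j|^2\le CnD^{10+2k}q^{-2k-4}\le C\lambda D^{-4k-2}=o(\lambda).$$

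Selection of such a group forces $|\gamma_{G_q}|^2\ge8\ln q-o(\lambda)$, which has probability at most $n^{o(1)}q^{-4}$. On $\Omega_n$, the loss on the group is at most $CD^{10}q^4\lambda/n$. There are $O(\lambda)$ groups, so their total contribution is $n^{-1+o(1)}$.

When $S=0$, the last argument applies to every group, and for large $n$ no frequency is selected singly on $\Omega_n$. This proves the first claim of the theorem.

*Singly selected frequencies.* By Proposition 5.3(a), such a frequency has $n|\vartheta_j|^2\ge\sqrt D\lambda/2$ for large $n$. Hence

$$|\hat v_j-v_j|^2\le C\min\big(x_j^2/\omega_j^2,\ |v_j|^2/\sqrt D\big).$$

Use the first bound when $x_j\le\varepsilon$ and the second otherwise. By (A.1), the sum is at most $C\varepsilon^2+C\varepsilon^{-2k}/\sqrt D$. Since $\varepsilon$ is arbitrary, it is $o(1)$.

*Omitted frequencies outside $B_{D/2}$.* Those with $x_j\ge D/2$, which include all $j>M$, contribute at most $(2/D)^{2k}$. Any other omitted frequency has $n|\vartheta_j|^2\le2\sqrt D\lambda$, so $|v_j|^2\le C\sqrt D\,x_j^2/\omega_j^2$. By (A.1), those outside $B_{D/2}$ contribute $O(D^{-1/2})$.

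*Omitted frequencies inside $B_{D/2}$.* Call this set $\mathcal O$. Let $q^*\in[q_n,2q_n)$ be a power of two, and put $G=G_{q^*}$. By Lemma A.1, $\#G\le CD^5$, so $G$ is not discarded. It contains every frequency of $B_{D/2}$ with $|\omega_j|\ge1/D$.

The frequencies with $|\omega_j|<1/D$ have $x_j\ge c_0$, by Lemma A.1. Their contribution to $\sum_j(\omega_j/x_j)^2|v_j|^2$ is therefore $O(D^{-2})$.

If $\mathcal O$ meets $G$, then $G$ was not selected. Since $8\ln q^*\sim\kappa_n^*$, (6.7) then gives

$$\Big(\sum_{j\in G}\chi_j^2|v_j|^2\Big)^{1/2}\le1+o(1)+\frac{|\gamma_G|}{\sqrt{\kappa_n^*}}.$$

On the event $|\gamma_G|^2\le\varepsilon^2\kappa_n^*$, we conclude that $\sum_{\mathcal O}(\omega_j/x_j)^2|v_j|^2\le(1+\varepsilon)^2+o(1)$. Also $\sum_{\mathcal O}x_j^{2k}|v_j|^2\le1$. By definition (4.3),

$$\sum_{j\in\mathcal O}|v_j|^2\le\big((1+\varepsilon)^2+o(1)\big)\,\mathfrak A_k(\Lambda(q_n)).$$

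The complementary event has probability $O(D^5/(\varepsilon^2\lambda))$ on $\Omega_n$, and the sum never exceeds $D^{2k}$. So it contributes $o(1)$.

Adding the contributions and letting $\varepsilon\to0$ proves the upper bound. The matching lower bound is Theorem 4.3 with $\mu=1$. ∎

### 6.9. Proof of Corollary 4.5

(i) A nonzero vector of $\Lambda(q)$ has $|x\omega|\ge c$ if $j\ne0$, and $|\omega|\ge1$ if $j=0$. So the whole curve is relatively compact. For the second claim, take $k'>k$ and apply Theorem 4.3 with $\mu=k'/(k'+2)$.

(ii) Let $g_q=\mathrm{diag}(1/q,q)$, so that $\Lambda(q)=g_q\Lambda(1)$. This flow, with time $\ln q$, is ergodic on $(\mathcal X,\mathfrak m)$ [8]. Hence almost every lattice has an equidistributed forward orbit.

This property is preserved by upper triangular matrices with positive diagonal, because conjugation by $g_q$ contracts their off-diagonal entry. Since $\Lambda(1)=\left(\begin{smallmatrix}1&0\\ \Delta&1\end{smallmatrix}\right)\mathbb Z^2$, Fubini's theorem shows that $\Lambda(q)$ is equidistributed for almost every $\Delta$.

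For both choices of $\kappa$, we have $\ln q_{m+1}-\ln q_m\sim1/((2k+4)m)$. Logarithmic averages over $m$ are therefore asymptotic to time averages. The indices at which the lattice leaves a large compact set have small logarithmic density. On the remaining indices, Theorems 4.2 and 4.4 apply. This proves both limits.

For the lattice $a\mathbb Z\times a^{-1}\mathbb Z$, the coordinate at $(a,0)$ is unobserved and all points of $\Lambda^+$ have $x\ge a$. So $\mathfrak R_k=\mathfrak A_k=a^{-2k}$ there. Thus both continuous functions take every positive value. The measure $\mathfrak m$ has full support and an equidistributed orbit is dense, which gives the last claims.

(iii) If $q$ is a continued fraction denominator of $\Delta$, then $\Lambda(q)$ contains a primitive vector $(1,\omega)$ with $|\omega|<1$. Such lattices lie in a compact set, so the curve has a limit point $\Lambda$. Since $q_{n+1}/q_n\to1$, every $g_s\Lambda$ with $s>0$ is a limit point of $\Lambda(q_n(\kappa^*_n))$. If $\rho_n^*$ had a limit, Theorem 4.4 would give $\mathfrak A_k(g_s\Lambda)=c>0$ for all $s$.

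Let $\Phi(a,a')$ be the value of (4.3) for $\Lambda$, with the two upper bounds replaced by $a$ and $a'$. It is homogeneous of degree one, and $\Phi(s^{2k},s^{-4})=\mathfrak A_k(g_s\Lambda)$. Hence

$$\Phi(a,a')=c\,a^{2/(k+2)}(a')^{k/(k+2)}.$$

Choose $a'/a$ different from all the numbers $\omega^2/x^{2k+2}$ with $p\in\Lambda^+$. By (A.1), the feasible set is compact in $\ell_1$, so the supremum is attained. Change a positive coordinate $c_p$ of a maximizer by $\pm\varepsilon$. This gives

$$\Phi\big((a,a')\pm\varepsilon(x^{2k},\omega^2/x^2)\big)\ge\Phi(a,a')\pm\varepsilon .$$

Adding the two inequalities contradicts the strict concavity of $\Phi$ in non-radial directions. ∎

## Appendix

### A.1. Properties of the lattices

**Lemma A.1.** *Let $\Lambda$ range over a compact subset of $\mathcal X$. There is $c_0>0$ such that all nonzero vectors have sup-norm at least $c_0$. A rectangle with sides $a,a'$ contains at most $C(1+a)(1+a')$ lattice points. For $\varepsilon<c_0$ and $K>\max(1,1/c_0)$,*

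$$\sum_{0<x\le\varepsilon}\frac{x^2}{\omega^2}\le C\varepsilon^2,\qquad\sum_{0<x<K,\ p\notin B_K}\frac{x^2}{\omega^2}\le\frac CK.\tag{A.1}$$

*With $\mathcal F=\Lambda\cap B_K$,*

$$\mathfrak R(\mathcal F)\le\mathfrak R_k(\Lambda)\le\mathfrak R(\mathcal F)+C/K,\tag{A.2}$$

*and the same holds for $\mathfrak A_k$. The finite problems depend continuously on their coefficients. The functions $\mathfrak R_k$ and $\mathfrak A_k$ are positive, finite and continuous.*

*Proof.* The first claim is Mahler's criterion, and the counting bound follows by packing. Points with $0<x\le\varepsilon$ have $|\omega|\ge c_0$. Summing over unit intervals in $\omega$ gives the first bound in (A.1). In the same way, the points with $x<K$ and $|\omega|\ge K^4$ contribute at most $CK^3/K^4$.

The lower bound in (A.2) follows by setting the other coordinates to zero. For the upper bound, estimate $v_p$ by zero when $x\ge K$, and by $Z_px/|\omega|$ at the other points outside $B_K$. For $\mathfrak A_k$, use $\sum_{x\ge K}c_p\le K^{-2k}$ and $c_p\le x^2/\omega^2$.

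In a finite problem, substitute $v_p=x^{-k}v_p'$. The parameter set becomes the unit ball, and estimators may be restricted to it. The loss is bounded and uniformly continuous in the coefficients. The laws are continuous in total variation, uniformly on the ball. So the minimax risk is continuous. The finite linear program is continuous as well, since rescaling a feasible point restores feasibility after a small perturbation.

Choosing $K$ with no lattice point on the boundary of $B_K$ and using (A.2) proves continuity on $\mathcal X$. Positivity follows by considering a single coordinate. ∎

### A.2. Weighted sums

**Lemma A.2.** *Assume H₁ and H₂. Let $\phi$ depend on at most $2\lambda^2$ variables, with $|\phi|\le\mathrm{pl}$. Let $(c_m)_{m\le n}$ be deterministic, with $|c_m|\le1$ and at most $n_1$ nonzero terms. Outside a negligible event,*

$$\Big|\sum_mc_m\big(\phi(\eta^m)-\bar{\mathbf E}\phi\big)\Big|\le\sqrt{n_1}\;\mathrm{pl}.$$

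*Proof.* The terms with $m\le\lambda^2$ contribute at most $\mathrm{pl}$. By (P2), the others may be computed from the stationary version. Split them into residue classes modulo $\lceil3\lambda^2\rceil$. By Berbee's lemma, the terms within each class may be replaced by independent ones. Both replacements fail only on negligible events. Now apply Hoeffding's inequality to each class. ∎

### A.3. Properties of the Fourier coefficients

Condition H₃ gives, for every integer $h\ne0$ and every $n'\le2n$,

$$\Big|\frac1n\sum_{m=1}^{n'}e(hm\Delta)\Big|\le\frac1{2n\langle h\Delta\rangle}\le\frac{Ch^2}n.\tag{A.3}$$

For $S\in W^1_r$ and $H\ge1$, the bound $|\vartheta_j|\le|\theta_j|/|j|$ and the Cauchy–Schwarz inequality give

$$\sum_j|\vartheta_j|\le C,\qquad\sum_{|j|>H}|\vartheta_j|\le CH^{-3/2},\qquad\sum_{|j|\le H}j^2|\vartheta_j|\le CH^{1/2}.\tag{A.4}$$

**Lemma A.3.** *Assume H₁–H₃. Uniformly in $S\in W^1_r$ and $|j|\le M$,*

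$$\frac1n\sum_ms_me(-jm\Delta)=\vartheta_j+O(n^{-3/5}),\tag{A.5}$$

*and $\mathbf E|\tilde\vartheta_j-\vartheta_j|^2\le C/n$. With probability at least $1-C\lambda^2/n$,*

$$\max_{|j|\le M}|\tilde\vartheta_j-\vartheta_j|\le C\sqrt{\lambda/n}.\tag{A.6}$$

*Proof.* Insert (2.1) and apply (A.3) to the frequencies $j'\neq j$ with $|j'|\le H$. By (A.4), the error in (A.5) is at most $C(M^2+H^{1/2})/n+CH^{-3/2}$. Take $H=\sqrt n$.

The number of renewals in an interval of length $\Delta$ has uniformly bounded moments. So the $\eta_m$ have bounded fourth moments. They are also centered and uncorrelated, which gives the mean square bound.

Given the renewal epochs, the $\eta_m$ are independent and centered. The sum of their conditional variances is at most $Cn+CN_{n\Delta}$. By Chernoff's bound, it is at most $Cn$ outside a negligible event.

Truncate each $\eta_m$ at $\sqrt{n/\lambda}$. By the fourth moment bound, this changes some term with probability at most $C\lambda^2/n$. It shifts the conditional mean of $\sum_m\eta_me(-jm\Delta)$ by at most $C\sqrt{n\lambda}$. Bernstein's inequality, applied conditionally, bounds each centered sum by $C\sqrt{n\lambda}$ with probability at least $1-Cn^{-2}$. A union bound over $|j|\le M$ proves (A.6). ∎

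## References

1. S. Asmussen. *Applied Probability and Queues*, 2nd ed. Springer, 2003.
2. V. S. Barbu, S. Beltaief, S. Pergamenshchikov. Robust adaptive efficient estimation for semi-Markov nonparametric regression models. arXiv:1604.04516.
3. V. S. Barbu, S. Beltaief, S. Pergamenshchikov. Robust adaptive efficient estimation for a semi-Markov continuous time regression from discrete data. arXiv:1710.10653.
4. J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.* 152 (1993).
5. L. D. Brown, M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24 (1996).
6. S. G. Dani. Divergent trajectories of flows on homogeneous spaces and Diophantine approximation. *J. Reine Angew. Math.* 359 (1985).
7. S. Efromovich. On nonparametric regression for IID observations in a general setting. *Ann. Statist.* 24 (1996).
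8. M. Einsiedler, T. Ward. *Ergodic Theory with a View towards Number Theory*. Springer, 2011.
9. A. Feuerverger, P. McDunnough. On the efficiency of empirical characteristic function procedures. *J. Roy. Statist. Soc. B* 43 (1981).
10. R. van Handel. The stability of conditional Markov processes and Markov chains in random environments. *Ann. Probab.* 37 (2009).
11. R. Höpfner, Yu. Kutoyants. On LAN for parametrized continuous periodic signals in a time inhomogeneous diffusion. arXiv:1003.3546.
12. I. M. Johnstone, G. Kerkyacharian, D. Picard, M. Raimondo. Wavelet deconvolution in a periodic setting. *J. Roy. Statist. Soc. B* 66 (2004).
13. I. M. Johnstone, M. Raimondo. Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* 32 (2004).
14. V. Konev, S. Pergamenshchikov. Robust model selection for a semimartingale continuous time regression from discrete data. *Stochastic Process. Appl.* 125 (2015).
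15. L. Le Cam, G. L. Yang. *Asymptotics in Statistics*, 2nd ed. Springer, 2000.
16. O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35 (1990).
17. O. V. Lepski, V. G. Spokoiny. Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* 25 (1997).
18. E. Mariucci. Asymptotic equivalence for inhomogeneous jump diffusion processes and white noise. arXiv:1405.0480.
19. J. Marklof. The $n$-point correlations between values of a linear form. *Ergodic Theory Dynam. Systems* 20 (2000).
20. D. L. McLeish. Dependent central limit theorems and invariance principles. *Ann. Probab.* 2 (1974).
21. E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43 (1978).
22. M. Pensky, T. Sapatinas. Multichannel boxcar deconvolution with growing number of channels. arXiv:1102.2298.
23. M. S. Pinsker. Optimal filtering of square integrable signals in Gaussian white noise. *Problems Inform. Transmission* 16 (1980).
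24. E. Rio. *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.
25. C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3 (1975).
26. A. B. Tsybakov. Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* 26 (1998).
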